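\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,graphicx}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\avg}{\frac1M\sum_{m=1}^M}

\begin{document}
\title{Tight Rates for Local SGD on Near-Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Local SGD saves communication by letting each of $M$ devices take several
stochastic gradient steps between averagings. The price is a drift term in
the error, which vanishes for quadratic objectives. Sadchikov, Chezhegov,
Beznosikov and Gasnikov bounded this term for the sum of a convex quadratic
and a convex $\varepsilon L$-smooth remainder, allowing strong growth noise
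in the strongly convex case. We improve their three theorems under weaker
assumptions: the quadratic part need not be convex, and the variance may grow
with the suboptimality. For condition number $\kappa$ and growth constant
$\rho$, the drift is proportional to
$\min\{\varepsilon\kappa,(\varepsilon\kappa)^2\}$ instead of
$\varepsilon\kappa$, the initial error decays on a time scale of order at
most $(1+\rho)\kappa$ instead of $\kappa+\rho\kappa^2$, and the noise terms
contain neither $\rho$ nor logarithms. We also cover convex objectives with
unbounded variance. We then prove lower bounds for every schedule of
stepsizes in $[0,1/L]$ and every weighted average of the iterates. For convex
objectives they determine the best worst-case error of the method up to a
universal constant, unless the rounds are short compared with $\rho$.
\end{abstract}

\section{Introduction}

When a model is trained on many devices, exchanging parameters often takes
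longer than computing stochastic gradients. Local SGD
\cite{mcmahan,stich18} responds by running $H$ steps on each of $M$ devices
before the models are averaged, so that $T=KH$ steps need only $K$
communications. Between communications the local models move apart, and their
average gradient is no longer the gradient at their average. We call the
resulting part of the error the \emph{drift term}.

If the devices sample from one distribution and the objective is quadratic,
there is no drift \cite{woodworth20}. Sadchikov et al.\ \cite{sadchikov} gave
a quantitative version of this fact that needs no third derivatives. They
write an $L$-smooth objective as $F=Q+R$, with $Q$ a convex quadratic and $R$
convex and $\varepsilon L$-smooth, and show that $L$ can be replaced by
$\varepsilon L$ in the drift term. For strongly convex objectives they also
allow the variance to be as large as $\sigma^2+\rho\norm{\nabla F(x)}^2$.

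Their analysis leaves several questions. It has no lower bound, so the right
dependence on $\varepsilon$ is not identified. The constant $\rho$ is
expensive: it slows the linear rate to the time scale $\rho\kappa^2$ and adds
a noise term. Convex objectives with $\rho>0$ are not covered. Finally,
because both $Q$ and $R$ must be convex, $\varepsilon$ can be of order one
for a function whose Hessian is almost constant. This paper addresses these
points as follows.
\begin{itemize}
\item[(a)] We drop the convexity of $Q$, and we replace strong growth by a
weaker condition that all smooth convex sample losses satisfy
(Assumptions~\ref{as:F} and~\ref{as:noise}).
\item[(b)] For $\mu>0$ we improve the drift term and the linear rate, and we
remove $\rho$ and all logarithms from the noise terms (Theorem~\ref{th:sc}).
\item[(c)] For $\mu=0$ we obtain a bound for every $\rho$. Its drift term
scales as $\varepsilon^{1/2}$ for small $\varepsilon$, compared with
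$\varepsilon^{1/3}$ in \cite{sadchikov} (Theorem~\ref{th:cvx}).
\item[(d)] We prove lower bounds for arbitrary stepsize schedules in $[0,1/L]$
and arbitrary averaging weights (Theorems~\ref{th:low}
and~\ref{th:lowrho}). The hard instances satisfy the stronger assumptions of
\cite{sadchikov}, so the resulting characterization
(Corollary~\ref{cor:exact}) holds for both classes.
\end{itemize}

\begin{table}[t]
\caption{Upper bounds for Local SGD with identical data, without constants and
logarithms. Each bound also contains $\sigma D/\sqrt{MT}$ if $\mu=0$ and
$\sigma^2/(\mu MT)$ if $\mu>0$. For $\mu>0$ the initial error decays as
$e^{-T/\tau}$. The factor $\theta\le 1+\frac32\rho$ is defined in
\eqref{eq:theta}.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.9}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|l|c|l|l|}
\hline
\textbf{Reference}&\textbf{Noise}&\textbf{Convexity}&\textbf{Initial error}&
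\textbf{Remaining terms}\\ \hline
Woodworth et al.\ \cite{woodworth20}&Uniform&$\mu=0$&$LD^2/T$&
$\min\big\{\frac{\sigma D}{\sqrt T},(\frac{L\sigma^2D^4}{TK})^{1/3}\big\}$\\
&Uniform&$\mu>0$&$\tau=\kappa$&
$\frac{\sigma^2}{\mu T}\min\{1,\frac\kappa K\}$\\ \hline
Sadchikov et al.\ \cite{sadchikov}&Uniform&$\mu=0$&$LD^2/T$&
$(\frac{\varepsilon L\sigma^2D^4}{TK})^{1/3}$\\
&Strong growth&$\mu>0$&
$\tau=\kappa+\rho\kappa^2+\kappa\sqrt{\rho H(1+\varepsilon\kappa)}$&
$\frac{\sigma^2}{\mu T}\big(\frac{\varepsilon\kappa}{K}
+\frac{\rho\kappa^2}{MTK}\big)$\\ \hline
\textbf{This paper}&Weak growth&$\mu=0$&$\theta LD^2/T$&
$\min\big\{\frac{\sigma D}{\sqrt T},
(\frac{\varepsilon L\sigma^2D^4}{TK})^{1/3},
(\frac{\varepsilon^2L^2\sigma^2D^6}{TK})^{1/4}\big\}$\\
&Weak growth&$\mu>0$&$\tau=\theta\kappa$&
$\frac{\sigma^2}{\mu T}\min\big\{1,\frac{\varepsilon\kappa}{K},
\frac{(\varepsilon\kappa)^2}{K}\big\}$\\ \hline
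\end{tabular}}
\end{table}

\section{Related work}

For smooth convex objectives and bounded variance, the analysis of
\cite{stich18} was sharpened in \cite{khaled,woodworth20}. Glasgow et al.\
\cite{glasgow} matched the convex bound of \cite{woodworth20} by a lower bound
for the final iterate with a constant stepsize. Yuan and Ma \cite{yuan} showed
that a Lipschitz Hessian reduces the drift. The closest work to ours is
\cite{sadchikov}; see Table~\ref{tab}.

Strong and weak growth conditions were studied for serial SGD in
\cite{schmidt,vaswani,gower}, and Local SGD with unbounded variance was
studied in \cite{koloskova,gorbunov,spiridonoff}. In particular, a stepsize
restriction of the type $\gamma L(1+\rho/M+\sqrt{\rho(H-1)})\lesssim1$ appears
in \cite{gorbunov} under expected smoothness. These bounds do not improve when
the objective approaches a quadratic.

Other work changes the algorithm or the setting. The minimax rate over all
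algorithms is known up to logarithms for bounded variance \cite{woodworth21}.
Novoselov et al.\ \cite{novoselov} obtain it under weak growth with
$\sigma=0$, separately for quadratic and for general convex objectives. Dahan
et al.\ \cite{dahan} add variance reduction for smooth sample losses, and
Patel et al.\ \cite{patel} study Local SGD under second-order heterogeneity.
We keep the algorithm and the identical data of \cite{sadchikov}.

We borrow several ideas. Absorbing a squared gradient bias by strong convexity
is used in \cite{yuan}, and the two-phase schedule of Theorem~\ref{th:sc}
follows \cite{stich19}. Viewing perturbed gradients as gradients of a smoothed
function is in the spirit of \cite{kleinberg}. Our main hard instance uses the
tendency of local steps to push the model toward flatter regions, which is
described in \cite{gu}.

\section{Problem formulation}

We minimize $F(x)=\E_{z\sim\mathcal D}[F(x,z)]$ over $\mathbb R^d$ with
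$M\ge2$ devices, each of which draws independent samples from $\mathcal D$.
The function has a minimizer $x_*$ with $\norm{x_0-x_*}\le D$, and
$F_*=F(x_*)$.

\begin{algorithm}
\caption{Local SGD}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0^m=x_0$; $T=KH$; stepsizes $\gamma_t\ge0$;
weights $p_0,\dots,p_T\ge0$ with sum $1$
\For{$t=0,\dots,T-1$}
\State Each device $m$ draws $z_t^m\sim\mathcal D$ and sets
$x_{t+1}^m=x_t^m-\gamma_t\nabla F(x_t^m,z_t^m)$
\If{$H$ divides $t+1$}
\State Replace every $x_{t+1}^m$ by $\frac1M\sum_jx_{t+1}^j$
\EndIf
\EndFor
\State \textbf{Output:} $\tilde x_T=\sum_tp_t\bar x_t$, where
$\bar x_t=\frac1M\sum_mx_t^m$
\end{algorithmic}
\end{algorithm}

The stepsizes and weights are deterministic. They may depend on all constants
of the problem class. A \emph{round} is a block of steps
$\{kH,\dots,(k+1)H-1\}$.

\section{Settings and Notation}

\begin{assumption}[Near-quadratic objective]\label{as:F}
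The function $F$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$. For
some $\varepsilon\in[0,1]$ there is a quadratic $Q$, not necessarily convex,
such that $R=F-Q$ is convex and $\varepsilon L$-smooth.
\end{assumption}

Since multiples of $\norm x^2$ can be moved between $Q$ and $R$, it is enough
that $\nabla F$ differ from the gradient of a quadratic by an
$(\varepsilon L/2)$-Lipschitz map. The decomposition of \cite{sadchikov}
implies Assumption~\ref{as:F} with the same constants.
Section~\ref{sec:disc} shows that the converse fails.

\begin{assumption}[Weak growth]\label{as:noise}
For all $x$ we have $\E_z\nabla F(x,z)=\nabla F(x)$ and
\[
\E_z\norm{\nabla F(x,z)-\nabla F(x)}^2\le\sigma^2+2\rho L\,(F(x)-F_*).
\]
\end{assumption}

Because $\norm{\nabla F(x)}^2\le2L(F(x)-F_*)$, the strong growth bound
$\sigma^2+\rho\norm{\nabla F(x)}^2$ implies this assumption with the same
$\sigma$ and $\rho$. Convex $\mathcal L$-smooth sample losses satisfy it with
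$\rho=2\mathcal L/L$ and $\sigma^2=2\E\norm{\nabla F(x_*,z)}^2$ \cite{gower}.

We write $\kappa=L/\mu$ and, for $\nu>0$,
\begin{align}
\theta&=1+\frac\rho M+\min\left\{\rho,\sqrt{\rho(H-1)}\right\},
\label{eq:theta}\\
N(\nu)&=\frac{\sigma^2}{\nu MT}+\frac{\sigma^2}{\nu T}
\min\left\{1,\frac{\varepsilon L}{\nu K},
\frac{\varepsilon^2L^2}{\nu^2K}\right\},\label{eq:N}\\
\Delta&=\min\left\{\frac{\sigma D}{\sqrt T},
\left(\frac{\varepsilon L\sigma^2D^4}{TK}\right)^{1/3},
\left(\frac{\varepsilon^2L^2\sigma^2D^6}{TK}\right)^{1/4}\right\}.
\label{eq:Delta}
\end{align}
The symbols $\OO$, $\Omega$ and $\Theta$ hide universal constants only.

\section{Convergence Analysis}

We begin with the upper bounds. Weights that are not specified are zero.

\begin{theorem}[Weak growth with $\mu>0$]\label{th:sc}
Let Assumptions~\ref{as:F} and~\ref{as:noise} hold with $\mu>0$, and put
$B=256\theta\kappa$. If $T\le B$, take $\gamma_t=8/(\mu B)$ and $p_t=1/T$ for
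$t<T$. If $T>B$, take
\[
s_t=B+\max\{0,t-\lfloor T/2\rfloor\},\qquad\gamma_t=\frac8{\mu s_t},\qquad
p_t\propto s_t^3\ \text{ for }\lfloor T/2\rfloor\le t<T.
\]
Then
\[
\E F(\tilde x_T)-F_*=\OO\left(\frac{\theta LD^2}{T}
e^{-\frac{T}{256\theta\kappa}}+\frac{\sigma^2}{\mu MT}
+\frac{\sigma^2}{\mu T}\min\left\{1,\frac{\varepsilon\kappa}K,
\frac{(\varepsilon\kappa)^2}K\right\}\right).
\]
\end{theorem}

\begin{remark}
Theorem~3 of \cite{sadchikov} has time scale of order at least
$\kappa+\rho\kappa^2$ and the additional term
$\rho\kappa^2\sigma^2/(\mu MT^2K)$. Here the time scale is
$\OO((1+\rho)\kappa)$ for every $H$, and the additional term is absent. Even
for $\rho=0$, the drift term is smaller than in Theorem~1 of \cite{sadchikov}
by the factor $\min\{1,\varepsilon\kappa\}$. For instance, a single
communication gives the noise term $\OO(\sigma^2/(\mu MT))$ when
$\varepsilon\kappa\le M^{-1/2}$, whereas the earlier bound needs
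$\varepsilon\kappa\lesssim M^{-1}$. The schedule does not use $\varepsilon$,
$\sigma$ or $D$.
\end{remark}

\begin{theorem}[Weak growth with $\mu=0$]\label{th:cvx}
Let Assumptions~\ref{as:F} and~\ref{as:noise} hold with $\mu=0$, and put
\[
U=\frac{32\theta LD^2}T+\frac{\sigma D}{\sqrt{MT}}+\Delta .
\]
With $\gamma_t=D^2/(TU)$ and $p_t=1/T$ for $t<T$, we have
$\E F(\tilde x_T)-F_*\le180\,U$. If $H=1$, the same holds with $\Delta$
replaced by $0$.
\end{theorem}

\begin{remark}
Theorem~2 of \cite{sadchikov} requires $\rho=0$ and has only the second entry
of \eqref{eq:Delta}. The third entry is smaller than the second exactly when
$0<\varepsilon LD<\sigma/\sqrt{TK}$.
\end{remark}

We turn to lower bounds. Fix the stepsizes and the weights. For $\nu\ge0$, let
$\Err(\nu)$ be the supremum of $\E F(\tilde x_T)-F_*$ over all dimensions and
all instances of the kind considered in \cite{sadchikov}: $F=Q+R$ is
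$L$-smooth, $Q$ is a $\nu$-strongly convex quadratic, $R$ is convex and
$\varepsilon L$-smooth, the oracle is unbiased with variance at most
$\sigma^2+\rho\norm{\nabla F(x)}^2$, and $\norm{x_0-x_*}\le D$. Note that
$\Err(\mu)\ge\Err(\nu)$ for $\mu\le\nu$.

\begin{theorem}[Lower bound for the noise terms]\label{th:low}
Let $0<\nu\le L/64$. For all stepsizes $\gamma_t\in[0,1/L]$ and all weights,
\[
\Err(\nu)=\Omega\left(\min\left\{\nu D^2,\ N(\nu),\
\frac{\sigma^2}{\nu MK}\right\}\right).
\]
If also $\nu\le L/(16K)$, the last entry of the minimum can be omitted.
\end{theorem}

\begin{remark}
The quantity $N(\mu)$ is the sum of the noise terms of Theorem~\ref{th:sc}.
The last entry cannot be omitted in general. A schedule with one nonzero step
per round runs Algorithm~\ref{alg} with $H=1$ and $T=K$, and its noise term is
$\sigma^2/(\mu MK)$. Thus, when $\mu D^2\ge N(\mu)$, no schedule has a smaller
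noise term than the better of Theorem~\ref{th:sc} and switching off the local
steps.
\end{remark}

\begin{remark}
Let $\kappa\ge64$, and suppose that some schedule guarantees the error
$A\sigma^2/(\mu MT)$, where $M$, $H$ and $\mu^2D^2MT/\sigma^2$ exceed a large
enough multiple of $A$. Then Theorem~\ref{th:low} forces
$K=\Omega(M\min\{\varepsilon\kappa,(\varepsilon\kappa)^2\}/A)$. Conversely, by
Theorem~\ref{th:sc}, $K\ge M\min\{\varepsilon\kappa,(\varepsilon\kappa)^2\}$
rounds give linear speedup once $T$ is large.
\end{remark}

\begin{theorem}[Lower bound for the initial error]\label{th:lowrho}
Let $0<\nu\le L/64$ and
$\Lambda=\min\{T,\ 8T/(1+\rho)+K\ln(3MT)\}$. For all stepsizes
$\gamma_t\in[0,1/L]$ and all weights,
\[
\Err(\nu)\ge\frac{\nu D^2}{16}\exp\left(-\frac{4\nu\Lambda}L\right).
\]
\end{theorem}

We have $\Lambda\le9T/(1+\rho)$ whenever
\begin{equation}\label{eq:cond}
\rho\le1\qquad\text{or}\qquad H\ge(1+\rho)\ln(3MT).
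\end{equation}
In this range, and for $\kappa\ge64$, the time scale in Theorem~\ref{th:sc} is
therefore optimal up to a constant. For convex objectives all the bounds meet.

\begin{corollary}[Exact rate for $\mu=0$]\label{cor:exact}
Under \eqref{eq:cond}, the infimum of $\Err(0)$ over all stepsizes in
$[0,1/L]$ and all weights is
\[
\Theta\left(\min\left\{LD^2,\ \ \frac{LD^2}K+\frac{\sigma D}{\sqrt{MK}},\ \
\frac{(1+\rho)LD^2}T+\frac{\sigma D}{\sqrt{MT}}+\Delta\right\}\right).
\]
The same holds for the larger class given by Assumptions~\ref{as:F}
and~\ref{as:noise}.
\end{corollary}

\section{Discussion}\label{sec:disc}

Allowing a nonconvex $Q$ can reduce $\varepsilon$ by an arbitrary factor. For
$0<\eta\le1/4$ consider $F(u,w)=u^2/2+\eta^2w^2+\eta\psi(u,w)$, where
\[
\psi(u,w)=w|u|+\tfrac12(w-|u|)_+^2+\tfrac12(-w-|u|)_+^2
-\tfrac12(-w-2|u|)_+^2 .
\]
The function $\psi$ is continuously differentiable and piecewise quadratic,
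with Hessians
\[
\begin{pmatrix}0&\pm1\\\pm1&0\end{pmatrix},\quad
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
\begin{pmatrix}1&\pm2\\\pm2&1\end{pmatrix},\quad
\begin{pmatrix}-3&0\\0&0\end{pmatrix}.
\]
From this list, $F$ is convex and $2$-smooth, and
$R=\eta(\psi+\frac32\norm\cdot^2)$ is convex and $6\eta$-smooth. So
Assumption~\ref{as:F} holds with $\varepsilon L=6\eta$. Now suppose that
$F=Q+R$ with both parts convex, and let $A\succeq0$ be the Hessian of $Q$.
Then $A\preceq\left(\begin{smallmatrix}1&\pm\eta\\
\pm\eta&2\eta^2\end{smallmatrix}\right)$ for both signs. Testing with
$(2\eta,\mp1)$ and adding gives $8\eta^2A_{11}+2A_{22}\le4\eta^2$, so
$A_{11}\le1/2$. Every decomposition allowed in \cite{sadchikov} therefore has
$\varepsilon L\ge1/2$, however small $\eta$ is.

Our lower bounds have three limits. They concern Algorithm~\ref{alg} and do not
apply to other methods. They assume $\gamma_t\le1/L$; some such condition is
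needed, since occasional long steps accelerate even gradient descent
\cite{silver}. Finally, outside \eqref{eq:cond} the upper bounds still hold,
but we have not shown that the factor $\theta$ is optimal.

\appendix
\section{Notation}

Let $\delta=\varepsilon L$ and $\varphi(s)=\min\{s,s^2\}$. We write $\E_t$ for
the expectation given all samples drawn before step $t$, and
\begin{align*}
r_t&=\norm{\bar x_t-x_*},&V_t&=\avg\norm{x_t^m-\bar x_t}^2,\\
f_t&=F(\bar x_t)-F_*,&J_t&=\avg F(x_t^m)-F(\bar x_t),\\
\bar g_t&=\avg\nabla F(x_t^m),&n_t&=\sigma^2+2\rho L(f_t+J_t).
\end{align*}
For $\nu>0$ put
\[
\delta_\nu=\min\left\{\delta,\frac{\delta^2}\nu\right\},\qquad
e_\nu(\gamma)=\gamma\sigma^2\left(\frac1M
+\min\{1,(H-1)\gamma\delta_\nu\}\right).
\]

\section{Basic facts}

Smoothness and strong convexity give
\begin{equation}\label{eq:basic}
\begin{gathered}
\norm{\nabla F(x)}^2\le2L(F(x)-F_*),\qquad 0\le J_t\le\tfrac L2V_t,\\
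\inner{\nabla F(x)}{x-x_*}\ge F(x)-F_*+\tfrac\mu2\norm{x-x_*}^2 .
\end{gathered}
\end{equation}
We have $\frac1M\sum_m\norm{x_t^m-x_*}^2=r_t^2+V_t$, and $V_t=0$ at the first
step of each round. By Assumption~\ref{as:noise}, the conditional variances of
the $M$ stochastic gradients at step $t$ have average at most $n_t$. Since
$n_t$ grows at most quadratically in the iterates, all second moments below
are finite.

\begin{lemma}\label{lem:N}
Let $\nu>0$ and $U_0=\max\{\sigma D/\sqrt{MT},\Delta\}$.
\begin{itemize}
\item[(a)] $e_\nu(\gamma)\le\max\{1,(\gamma\nu T)^2\}\,N(\nu)$ for all
$\gamma>0$.
\item[(b)] If $\nu D^2\ge U_0$, then $N(\nu)\le2\nu D^2$. If $\nu D^2\le U_0$,
then $N(\nu)\ge\nu D^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $e_\nu(1/(\nu T))\le N(\nu)$ because $(H-1)/T\le1/K$. Moreover,
$e_\nu(\gamma)$ is nondecreasing and $e_\nu(\gamma)/\gamma^2$ is
nonincreasing.

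(b) The four quantities $\frac{\sigma^2}{\nu MT}$, $\frac{\sigma^2}{\nu T}$,
$\frac{\delta\sigma^2}{\nu^2TK}$ and $\frac{\delta^2\sigma^2}{\nu^3TK}$ are
nonincreasing in $\nu$. They cross $\nu D^2$ when $\nu D^2$ equals
$\sigma D/\sqrt{MT}$ and the three entries of \eqref{eq:Delta},
respectively.\qed
\end{proof}

\section{Descent lemmas}

Assumptions~\ref{as:F} and~\ref{as:noise} are in force in this section and the
next. The first lemma compares the cloud of local iterates with its translate
centred at $x_*$. This is why the convexity of $Q$ is not needed.

\begin{lemma}\label{lem:shift}
For every $\nu>0$,
\[
2\inner{\bar g_t}{\bar x_t-x_*}\ge2f_t+\left(\mu-\frac\nu2\right)r_t^2
-2\delta_\nu V_t,\qquad\norm{\bar g_t}^2\le4Lf_t+2\delta^2V_t .
\]
\end{lemma}
\begin{proof}
Let $\xi_m=x_t^m-\bar x_t$ and $G(x)=\frac1M\sum_mF(x+\xi_m)$. Then $G$ is
$\mu$-strongly convex and $\nabla G(\bar x_t)=\bar g_t$. Since
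$\sum_m\xi_m=0$, the difference $\frac1M\sum_mQ(x+\xi_m)-Q(x)$ does not depend
on $x$, and
\[
0\le\avg R(x+\xi_m)-R(x)\le\frac\delta2V_t\qquad\text{for all }x.
\]
Hence $G(\bar x_t)-G(x_*)\ge f_t-\delta V_t/2$, and strong convexity of $G$
gives
\begin{equation}\label{eq:first}
2\inner{\bar g_t}{\bar x_t-x_*}\ge2f_t+\mu r_t^2-\delta V_t .
\end{equation}
Next, $\nabla Q$ is affine and $\nabla R$ is $\delta$-Lipschitz, so
$\norm{\bar g_t-\nabla F(\bar x_t)}\le\delta\sqrt{V_t}$. With
\eqref{eq:basic}, this yields the bound on $\norm{\bar g_t}^2$ and also
\begin{equation}\label{eq:second}
\begin{aligned}
2\inner{\bar g_t}{\bar x_t-x_*}&\ge2f_t+\mu r_t^2-2\delta r_t\sqrt{V_t}\\
&\ge2f_t+\left(\mu-\frac\nu2\right)r_t^2-\frac{2\delta^2}\nu V_t .
\end{aligned}
\end{equation}
Use \eqref{eq:first} if $\delta\ge\nu$ and \eqref{eq:second} otherwise.\qed
\end{proof}

\begin{lemma}\label{lem:mix}
Let $\nu>0$, $\gamma_t\le\min\{1/(4L),1/\nu\}$,
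$\beta_t=1-\gamma_t(\mu-\nu/2)$ and $k_t=4\gamma_t\rho L$. For every
$\lambda\in[1/M,1]$,
\begin{align*}
\E_t[r_{t+1}^2+\lambda V_{t+1}]\le{}&\beta_t(r_t^2+\lambda V_t)
+4(1-\lambda)\gamma_t\delta_\nu V_t+2\lambda\gamma_t^2\sigma^2\\
&-\gamma_t(1-k_t\lambda)f_t-\gamma_t\lambda(1-k_t)J_t .
\end{align*}
\end{lemma}
\begin{proof}
Communication does not change the mean of the iterates, and the devices sample
independently. Therefore
\[
\E_tr_{t+1}^2\le r_t^2-2\gamma_t\inner{\bar g_t}{\bar x_t-x_*}
+\gamma_t^2\norm{\bar g_t}^2+\gamma_t^2n_t/M .
\]
Apply Lemma~\ref{lem:shift}, together with $4\gamma_tL\le1$ and
$\gamma_t\delta^2=\gamma_t\max\{\delta,\nu\}\delta_\nu\le\delta_\nu$:
\begin{equation}\label{eq:mean}
\E_tr_{t+1}^2\le\beta_tr_t^2-\gamma_tf_t+4\gamma_t\delta_\nu V_t
+\gamma_t^2n_t/M .
\end{equation}
Now expand $\norm{x_t^m-\gamma_t\nabla F(x_t^m,z_t^m)-x_*}^2$, use
\eqref{eq:basic}, and average over $m$. Communication can only decrease this
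average. Since $1-\gamma_t\mu\le\beta_t$ and $2\gamma_tL\le1$, we get
\begin{equation}\label{eq:each}
\E_t[r_{t+1}^2+V_{t+1}]\le\beta_t(r_t^2+V_t)-\gamma_t(f_t+J_t)+\gamma_t^2n_t .
\end{equation}
Add \eqref{eq:mean} and \eqref{eq:each} with weights $1-\lambda$ and
$\lambda$. The coefficient of $\gamma_t^2n_t$ is
$(1-\lambda)/M+\lambda\le2\lambda$. Substituting the definition of $n_t$
proves the claim.\qed
\end{proof}

\section{Variance lemma}

We do not bound $V_t$ separately. It enters the potential with a weight that
decreases as the next communication approaches. The weight can be reset at no
cost after a communication, because $V_t=0$ there.

\begin{lemma}\label{lem:main}
Let $\nu>0$, $\nu\ge\mu$ and $\bar\gamma=1/(32\theta L)$. Let the stepsizes be
nonincreasing with $\gamma_0\le\min\{\bar\gamma,1/\nu\}$. Then there are
numbers $\Psi_t\ge0$ with $\Psi_0\le D^2$ such that, for $0\le t<T$,
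\begin{equation}\label{eq:rec}
\Psi_{t+1}\le\beta_t\Psi_t-\frac{\gamma_t}2\E f_t
+22\gamma_te_\nu(\gamma_t).
\end{equation}
\end{lemma}
\begin{proof}
Let $I_t$ be the set of steps after $t$ in the same round, so $|I_t|\le H-1$.
Put
\[
b_t=\frac1M+8\delta_\nu\sum_{s\in I_t}\gamma_s .
\]
We will choose $\lambda_t$ with $1/M\le\lambda_t\le\min\{1,\frac43b_t\}$ such
that, with $\lambda_{-1}=0$,
\begin{equation}\label{eq:goal}
\E_t[r_{t+1}^2+\lambda_tV_{t+1}]\le\beta_t(r_t^2+\lambda_{t-1}V_t)
-\frac{\gamma_t}2f_t+2\lambda_t\gamma_t^2\sigma^2 .
\end{equation}
As the stepsizes are nonincreasing,
$\lambda_t\gamma_t\sigma^2\le11e_\nu(\gamma_t)$. So \eqref{eq:goal} gives
\eqref{eq:rec} for $\Psi_t=\E[r_t^2+\lambda_{t-1}V_t]$.

To prove \eqref{eq:goal} we apply Lemma~\ref{lem:mix} with
$\lambda=\lambda_t$. The coefficient of $V_t$ needs to be checked only when
$t-1$ and $t$ lie in the same round. In that case
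$b_{t-1}=b_t+8\gamma_t\delta_\nu$. Note also that $\beta_t\ge1/2$ and
$8\gamma_t\delta_\nu\le1$.

\smallskip\noindent\textbf{Case (a):} $\rho\le H-1$. Then $\theta\ge\rho$, so
$k_t\le1/8$. Take $\lambda_t=\min\{1,b_t\}$. The term with $J_t$ is
nonpositive, and $1-k_t\lambda_t\ge1/2$. The coefficient of $V_t$ is at most
\[
\beta_t\big(\lambda_t+8(1-\lambda_t)\gamma_t\delta_\nu\big)
\le\beta_t\min\{1,\lambda_t+8\gamma_t\delta_\nu\}=\beta_t\lambda_{t-1}.
\]

\noindent\textbf{Case (b):} $\rho>H-1$. Then
$\theta\ge\sqrt{\rho(H-1)}\ge H-1$, so
\[
\bar\gamma\rho L/M\le2^{-5},\qquad\bar\gamma L(H-1)\le2^{-5},\qquad
\bar\gamma^2L^2\rho(H-1)\le2^{-10}.
\]
Take $\lambda_t=b_t\prod_{s\in I_t}(1+4\gamma_s^2\rho L^2)$. The product is at
most $\exp(2^{-8})\le4/3$, and $b_t\le1/2+1/4$. Hence
$\lambda_t\le\frac43b_t\le1$. Moreover,
\[
k_t\lambda_t\le\frac{16}3\bar\gamma\rho L
\left(\frac1M+8\bar\gamma L(H-1)\right)
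\le\frac{16}3\left(2^{-5}+2^{-7}\right)\le\frac12 .
\]
By \eqref{eq:basic}, the term with $J_t$ is at most
$\gamma_t\lambda_tk_tJ_t\le2\gamma_t^2\rho L^2\lambda_tV_t$. The total
coefficient of $V_t$ is then at most
\[
\beta_t\big(\lambda_t(1+4\gamma_t^2\rho L^2)+8\gamma_t\delta_\nu\big)
\le\beta_t\lambda_{t-1}.
\]
This proves \eqref{eq:goal} in both cases.\qed
\end{proof}

\section{Proof of Theorem~\ref{th:sc}}

\begin{proof}
Use Lemma~\ref{lem:main} with $\nu=\mu$. Then $\beta_t=1-\gamma_t\mu/2$ and
$\bar\gamma=8/(\mu B)$. Write $N=N(\mu)$. By Jensen's inequality it suffices
to bound $\sum_tp_t\E f_t$.

\smallskip\noindent\textbf{Case (a):} $T\le B$. Here $\bar\gamma\mu T\le8$, so
$e_\mu(\bar\gamma)\le64N$ by Lemma~\ref{lem:N}. Summing \eqref{eq:rec} and
using $\beta_t\le1$,
\[
\frac1T\sum_{t<T}\E f_t\le\frac{2D^2}{\bar\gamma T}+44e_\mu(\bar\gamma)
=\OO\left(\frac{\theta LD^2}T+N\right).
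\]
This is the claim, since $e^{-T/B}\ge1/e$.

\smallskip\noindent\textbf{Case (b):} $T>B$. Let $t_0=\lfloor T/2\rfloor$. We
have $\beta_t=1-4/s_t$ and $s_t\le2T$. Lemma~\ref{lem:N} gives
$e_\mu(\gamma_t)\le64(T/s_t)^2N$. Unrolling \eqref{eq:rec} over the first
$t_0\ge T/4$ steps,
\[
\Psi_{t_0}\le e^{-T/B}D^2+\frac{44}\mu e_\mu(\bar\gamma)
=e^{-T/B}D^2+\OO\left(\frac{T^2N}{\mu B^2}\right).
\]
For $t\ge t_0$ multiply \eqref{eq:rec} by $s_t^4$. Since
$s_t^4(1-4/s_t)\le(s_t-1)^4$, the sum telescopes:
\begin{align*}
\frac4\mu\sum_{t=t_0}^{T-1}s_t^3\E f_t
&\le B^4\Psi_{t_0}+\frac{176}\mu\sum_{t=t_0}^{T-1}s_t^3e_\mu(\gamma_t)\\
&\le B^4e^{-T/B}D^2+\OO\left(\frac{T^4N}\mu\right).
\end{align*}
There are at least $T/2$ terms, so $\sum_{t=t_0}^{T-1}s_t^3\ge T^4/64$.
Therefore
\[
\sum_tp_t\E f_t=\OO\left(\mu D^2(B/T)^4e^{-T/B}+N\right).
\]
Finally, $\mu(B/T)^4\le\mu B/T=256\theta L/T$.\qed
\end{proof}

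\section{Proof of Theorem~\ref{th:cvx}}

\begin{proof}
Let $\gamma=D^2/(TU)\le\bar\gamma$ and $\nu=1/(\gamma T)=U/D^2$.
Lemma~\ref{lem:main} applies with $\beta_t=\beta=1+1/(2T)$. Multiply
\eqref{eq:rec} by $\beta^{-(t+1)}\in[1/2,1]$ and sum over $t<T$. With Jensen's
inequality,
\[
\E F(\tilde x_T)-F_*\le\frac1T\sum_{t<T}\E f_t
\le\frac{4D^2}{\gamma T}+88e_\nu(\gamma)=4U+88e_\nu(\gamma).
\]
Lemma~\ref{lem:N} gives $e_\nu(\gamma)\le N(\nu)\le2U$. If $H=1$, then
$e_\nu(\gamma)=\sigma^2D^2/(MTU)\le U$, even when $\Delta$ is omitted from
$U$.\qed
\end{proof}

\section{Proof of Theorem~\ref{th:low}}

\begin{proof}
We may assume $\sigma>0$. We first measure the influence $c_t$ of step $t$ on
the output. Either a quadratic instance is already hard, or a constant share
of the influence belongs to steps at which the local iterates carry
substantial noise. In the second case we build an objective on which this
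noise pushes one coordinate away from the optimum.

\smallskip\noindent\textbf{Step 1: influence of a step.} For $-1\le t<T$ let
\[
\omega_t=\sum_{j>t}p_j\prod_{t<i<j}(1-2\nu\gamma_i)\in[0,1].
\]
For $0\le t<T$ let $c_t=\gamma_t\omega_t$, and put $C=\sum_tc_t$. Then
\begin{equation}\label{eq:omega}
\omega_{t-1}=p_t+(1-2\nu\gamma_t)\omega_t\qquad(0\le t<T).
\end{equation}
Any real sequence with $u_{t+1}=(1-2\nu\gamma_t)u_t+\gamma_tq_t$ satisfies
\begin{equation}\label{eq:unroll}
\sum_tp_tu_t=\omega_{-1}u_0+\sum_tc_tq_t .
\end{equation}
The choice $u_t\equiv1$, $q_t\equiv2\nu$ gives $\omega_{-1}=1-2\nu C$. In
particular, $C\le1/(2\nu)$.

\smallskip\noindent\textbf{Step 2: a quadratic instance.} Take
$F(x,z)=\nu x^2+zx$ on $\mathbb R$, with $z$ uniform on $\{\pm\sigma\}$ and
$x_0=D$. By \eqref{eq:unroll},
\begin{equation}\label{eq:quad}
\Err(\nu)\ge\nu D^2(1-2\nu C)^2+\frac{\nu\sigma^2}M\sum_tc_t^2 .
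\end{equation}
If $C\le1/(4\nu)$, this is at least $\nu D^2/4$ and we are done. From now on
let $C>1/(4\nu)$. By \eqref{eq:quad} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:stat}
\Err(\nu)\ge\frac{\sigma^2}{16\nu MT}.
\end{equation}
This settles the case $\delta=0$, so let $\delta>0$. Define
\[
\delta_0=\frac\delta{64},\qquad\ell=\nu+\delta_0\le\frac L{32},\qquad
v=\frac{\sigma^2}{2^{11}\nu T(\nu K+\ell)} .
\]
Call step $t$ \emph{long} if $\gamma_t^2\sigma^2\ge2v$, and \emph{short}
otherwise. Let $S$ consist of the first long step of each round that has one,
so $|S|\le K$.

Suppose that $\sum_{t\in S}c_t\ge C/4$. Then \eqref{eq:quad} gives
$\Err(\nu)\ge\sigma^2/(256\nu MK)$. Also $1/(16\nu)<C/4\le K/L$, so this case
does not occur when $\nu\le L/(16K)$. Both claims of the theorem therefore
hold in this case, and we may assume
\begin{equation}\label{eq:S}
\sum_{t\in S}c_t<C/4 .
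\end{equation}

\noindent\textbf{Step 3: influential steps see accumulated noise.} Define
numbers $v_t\in[0,2v]$ as follows. At the first step of each round, $v_t=0$.
For every $t$ put
\[
v_t^+=\min\{2v,\ (1-2\ell\gamma_t)v_t+\gamma_t^2\sigma^2\},
\]
and let $v_{t+1}=v_t^+$ if $t+1$ is in the same round as $t$. We claim that
\begin{equation}\label{eq:high}
\sum_{t:\,v_t\ge v}c_t\ge\frac C4\ge\frac1{16\nu}.
\end{equation}
By \eqref{eq:S}, it suffices to show that the long steps outside $S$ with
$v_t<v$ contribute at most $C/4$ to $C$, and that the same holds for the short
steps with $v_t<v$.

Let $t\notin S$ be long with $v_t<v$. Let $t'$ be the previous long step,
which lies in the same round, and put $\Gamma=\sum_{t'<s<t}\gamma_s$. We have
$v_{t'+1}=2v$, hence $v>v_t\ge2v(1-2\ell\Gamma)$ and $\Gamma>1/(4\ell)$. By
\eqref{eq:omega}, $\omega_s\ge\omega_t\prod_{s<i\le t}(1-2\nu\gamma_i)$ for
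$s<t$. Therefore
\begin{align*}
\sum_{t'<s<t}c_s&\ge\omega_t(1-2\nu\gamma_t)\,
\frac{1-\prod_{t'<s<t}(1-2\nu\gamma_s)}{2\nu}\\
&\ge\frac{31}{32}\,\omega_t\,\frac{1-e^{-\nu/(2\ell)}}{2\nu}
\ge\frac{\omega_t}{8\ell}\ge\frac{4\omega_t}L\ge4c_t .
\end{align*}
Here we used $1-e^{-x}\ge3x/4$ on $[0,1/2]$. The intervals $(t',t)$ are
disjoint, so these steps contribute at most $C/4$.

Let $S'$ be the set of short steps with $v_t<v$. For every $t$,
\[
d_t:=v_t^+-v_t+4\ell v\gamma_t\ge\min\{2v-v_t,\gamma_t^2\sigma^2\}\ge0,
\]
and $d_t\ge\gamma_t^2\sigma^2/2$ for $t\in S'$. In a round with first step $i$
and last step $j$, summation by parts and $\omega_{t-1}-\omega_t\le p_t$ give
\[
\sum_{t=i}^j\omega_t(v_t^+-v_t)
=\omega_jv_j^++\sum_{t=i+1}^j(\omega_{t-1}-\omega_t)v_t
\le2v\Big(1+\sum_{t=i+1}^jp_t\Big).
\]
Summing over the rounds,
$\sum_t\omega_td_t\le2v(K+1)+4\ell vC\le4v(K+\ell/\nu)$. By the
Cauchy--Schwarz inequality,
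\[
\Big(\sum_{t\in S'}c_t\Big)^2\le T\sum_{t\in S'}\omega_t\gamma_t^2
\le\frac{8Tv(K+\ell/\nu)}{\sigma^2}=\frac1{(16\nu)^2}
\le\Big(\frac C4\Big)^2 .
\]
This proves \eqref{eq:high}.

\smallskip\noindent\textbf{Step 4: a non-quadratic instance.} Define $a>0$ by
\begin{equation}\label{eq:a}
a^2=\min\left\{D^2,\ v\,\varphi\!\left(\frac{\delta_0}{10\nu}\right)\right\}.
\end{equation}
Let $x=(u,y)\in\mathbb R\times\mathbb R^n$ with $n=(MT)^2$, and put
\[
\zeta=\norm{(u+a,y)},\qquad h=\zeta-(u+a),\qquad
\hat\zeta=\begin{cases}\zeta,&\zeta\ge a,\\
(\zeta^2+a^2)/(2a),&\zeta<a.\end{cases}
\]
The objective is
\[
F(x)=\frac\nu2\norm x^2+R(x),\qquad
R(x)=\delta_0\left(a(\hat\zeta-u-a)+\frac{h^2}2\right).
\]
The function $a(\hat\zeta-u-a)$ is a Huber function plus an affine function.
It is convex, $1$-smooth and nonnegative. The function $h$ is convex and
nonnegative, with $h\le2\zeta$. Where $\zeta>0$ we have $\norm{\nabla h}\le2$
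and $0\preceq\nabla^2h\preceq I/\zeta$, so the Hessian of $h^2/2$ lies between
$0$ and $6I$. Its gradient extends continuously to the point $\zeta=0$. Thus
$R$ is convex, nonnegative and $7\delta_0$-smooth, and $R(0)=0$. Since
$7\delta_0\le\varepsilon L$ and $\nu+7\delta_0\le L$, the objective is
admissible, with $x_*=0$ and $F_*=0$.

Start from $x_0=(a,0)$ and let $F(x,z)=F(x)+\inner zy$, where $z$ is uniform
on $\{\pm\sigma\mathbf e_1,\dots,\pm\sigma\mathbf e_n\}$. The variance is
$\sigma^2$. With probability at least $1/2$, the $MT$ samples use distinct
coordinates. We work on this event.

For $u\ge0$ we have $\zeta\ge a$, and therefore
\[
\partial_uF=\nu u-\delta_0bh,\qquad\nabla_yF=(\nu+\delta_0b)y,\qquad
b=\frac{a+h}{a+h+u}\in(0,1].
\]
By induction, $u_t^m\ge0$ for all $t$ and $m$, and $y_t^m$ lies in the span of
the samples drawn before step $t$. Each new sample is orthogonal to this span.
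So if $t$ and $t+1$ are in the same round,
\[
\norm{y_{t+1}^m}^2\ge(1-2\ell\gamma_t)\norm{y_t^m}^2+\gamma_t^2\sigma^2 .
\]
It follows that $\norm{y_t^m}^2\ge v_t$ for all $t<T$ and all $m$.

The mean of the first coordinates satisfies
$\bar u_{t+1}=(1-2\nu\gamma_t)\bar u_t+\gamma_tq_t$, where $q_t\ge0$ is the
average over the devices of $\nu u+\delta_0bh$. We show that $q_t\ge\nu a$
whenever $v_t\ge v$. For a device with $u\ge a$, already $\nu u\ge\nu a$. For
a device with $0\le u<a$, we have $b\ge1/2$ and
\[
h=\frac{\norm y^2}{\zeta+u+a}\ge\frac{\norm y^2}{4a+\norm y}
\ge\frac v{4a+\sqrt v}\ge\frac15\min\left\{\frac va,\sqrt v\right\}
\ge\frac{2\nu a}{\delta_0},
\]
where the last inequality follows from \eqref{eq:a}. So
$\delta_0bh\ge\nu a$.

By \eqref{eq:unroll} and \eqref{eq:high}, the first coordinate of $\tilde x_T$
is at least $a/16$. Hence $F(\tilde x_T)\ge\nu a^2/512$ on our event, and
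\[
\Err(\nu)\ge\frac{\nu a^2}{1024}
=\Omega\left(\min\left\{\nu D^2,\ \frac{\sigma^2}{\nu T}\cdot
\frac{\varphi(\delta/\nu)}{K+\delta/\nu}\right\}\right).
\]
Considering $s\le K$ and $s>K$ separately shows that
$\varphi(s)/(K+s)\ge\frac12\min\{1,\varphi(s)/K\}$. Together with
\eqref{eq:stat}, this gives $\Err(\nu)=\Omega(\min\{\nu D^2,N(\nu)\})$.\qed
\end{proof}

\section{Proof of Theorem~\ref{th:lowrho}}

\begin{proof}
Let $x=(u,w)\in\mathbb R^2$, $u_0=w_0=D/\sqrt2$, and
\[
F(x,z)=\frac\nu2u^2+(1+\sqrt\rho\,z)\frac L2w^2,
\]
with $z$ uniform on $\{\pm1\}$. The objective is quadratic, and the variance
is $\rho L^2w^2\le\rho\norm{\nabla F(x)}^2$. Put $a_t=\gamma_tL\in[0,1]$. Call
a time $t$ \emph{late} if $\sum_{s<t}a_s>\Lambda$, and \emph{early} otherwise.

The coordinate $u$ is deterministic and positive. At early times
$u_t\ge u_0e^{-2\nu\Lambda/L}$. If the early times have total weight at least
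$1/2$, then $F(\tilde x_T)\ge\frac{\nu D^2}{16}e^{-4\nu\Lambda/L}$, as
required.

Otherwise the late times have weight at least $1/2$. In particular
$\Lambda<T$, so $\Lambda=8T/(1+\rho)+K\ln(3MT)$ and $1+\rho>8$. A local step
multiplies the second moment of $w$ by
\begin{align*}
(1-a_t)^2+\rho a_t^2&\ge1+2a_t-\frac4{1+\rho}\\
&\ge(1+2a_t)\left(1-\frac4{1+\rho}\right)
\ge\exp\left(a_t-\frac8{1+\rho}\right).
\end{align*}
Given the start of a round, the local trajectories are independent and
identically distributed. So the second moment of their mean is at least $1/M$
times that of one trajectory. Applying this in each round, for late $t$ we get
\[
\E\bar w_t^2\ge\frac{D^2}2M^{-K}\exp\left(\Lambda-\frac{8T}{1+\rho}\right)
\ge\frac{TD^2}2 .
\]
For $s<t$ we have
$\E[\bar w_s\bar w_t]=\E[\bar w_s^2]\prod_{s\le i<t}(1-a_i)\ge0$. There are at
most $T$ late times, so
\[
\E\Big(\sum_tp_t\bar w_t\Big)^2\ge\frac{TD^2}2\sum_{t\text{ late}}p_t^2
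\ge\frac{D^2}8 .
\]
Hence $\E F(\tilde x_T)\ge LD^2/16\ge\nu D^2/16$.\qed
\end{proof}

\section{Proof of Corollary~\ref{cor:exact}}

\begin{proof}
We prove the upper bound for the larger class and the lower bound for the
smaller one.

The first entry is attained by $p_0=1$, and the third by
Theorem~\ref{th:cvx}. If $\rho\le M$, the second is attained by one nonzero
step per round, using Theorem~\ref{th:cvx} with $H=1$ and $T=K$. If $\rho>M$,
then \eqref{eq:cond} gives $H\ge1+\rho>M$, so the third entry is at most twice
the second.

For the lower bound, recall that $\Err(0)\ge\Err(\nu)$ for every $\nu>0$.
Theorem~\ref{th:lowrho} with $\nu=L/(64\Lambda)$ and \eqref{eq:cond} give
\[
\Err(0)=\Omega(LD^2/\Lambda)=\Omega\big((1+\rho)LD^2/T\big).
\]
This suffices if $\sigma=0$. Otherwise let $U_0$ be as in Lemma~\ref{lem:N},
and apply Theorem~\ref{th:low} twice, with
\[
\nu D^2=\min\left\{U_0,\frac{LD^2}{64K}\right\}\qquad\text{and}\qquad
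\nu D^2=\min\left\{U_0,\frac{\sigma D}{\sqrt{MK}},\frac{LD^2}{64}\right\}.
\]
In both cases $N(\nu)\ge\nu D^2$ by Lemma~\ref{lem:N}. In the first case the
entry $\sigma^2/(\nu MK)$ can be omitted, and in the second it is at least
$\nu D^2$. So $\Err(0)=\Omega(\nu D^2)$ for both values of $\nu$, that is,
\[
\Err(0)=\Omega\left(\min\left\{LD^2,\
\frac{LD^2}K+\frac{\sigma D}{\sqrt{MK}},\ U_0\right\}\right).
\]
Combining this with the bound $\Omega((1+\rho)LD^2/T)$ proves the claim.\qed
\end{proof}

\end{document}
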